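\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A Short Proof of the Stopping-time Bound for\\ Anytime-valid Policy Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{molitor} selects the best of \(m\) policies from logged contextual bandit data by waiting for their confidence sequences to separate. The main theorem of that paper bounds the wait by \(O\bigl((\log m+\log\log(1/\Delta))/\Delta^2\bigr)\), where \(\Delta\) is the smallest suboptimality gap. We prove this bound by applying Chebyshev's inequality at one deterministic time. The proof needs neither a time-uniform rate for the interval widths nor a lemma inverting the iterated logarithm, and it gives an explicit constant. We assume only that the variance process grows linearly in expectation. This follows from the original almost-sure growth condition whenever its implied constant is nonrandom or the data are i.i.d. Some such qualification is necessary: with a path-dependent constant and adaptive logging, we show that the original statement is false.
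\end{abstract}

\section{Introduction}

Organizations often compare treatment rules using data that were collected for another purpose. A news site may evaluate recommendation rules on its past traffic \citep{li}, and a researcher may reuse an adaptive experiment, such as the misinformation study of \citet{offer}, to rank interventions. When the records arrive one at a time, it is natural to ask how many are needed before the best rule can be named.

\citet{molitor} studies this question for a simple procedure. Each candidate policy receives an off-policy confidence sequence (CS) from \citet{ws}, and sampling ends when one lower bound exceeds all the other upper bounds. The main result, Theorem~2 there, says that the procedure stops, is correct, and uses \(O\bigl((\log m+\log\log(1/\Delta))/\Delta^2\bigr)\) observations. Besides validity of the CSs, its proof has two ingredients. One is a quoted rate for the widths of all the intervals at all large times. The other is a lemma that solves inequalities of the form \(t>K(A+\log\log t)\).

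Neither ingredient is needed. To show that the procedure has stopped by time \(n\), it is enough to inspect time \(n\). The variance process that defines a confidence bound also bounds, in expectation, the variance of the underlying sum. At the claimed sample size the standard error is therefore \(o(\Delta)\), and Chebyshev's inequality finishes the argument.

\subsection{Contributions}

\begin{enumerate}[wide,labelindent=0pt]
\item We give a short proof of the stopping-time theorem (Theorem~\ref{thm:main}, proved in Appendix~\ref{app:main}). The procedure, the probability \(1-\alpha\) and the rate are unchanged. The only external input is validity of the CSs, which the original proof also uses. We reprove it in Appendix~\ref{app:cs} for completeness.

\item We clarify the hypothesis. The original assumes that the variance process is \(O(t)\) almost surely. If the implied constant is nonrandom, our assumption is weaker and our theorem contains the original. If the constant may depend on the sample path, our theorem still covers i.i.d.\ data, but the general statement is false and so cannot be proved (Proposition~\ref{prop:examples}).
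\end{enumerate}

\subsection{Related work}

\paragraph{Best-arm and policy identification}
The procedure and the rate studied here are those of \citet{molitor}, whose proof is the only earlier one we know. The term \(\Delta^{-2}\log\log(1/\Delta)\) is familiar from best-arm identification \citep{jamieson}. There it is usually extracted from an anytime confidence radius by an inversion lemma; see, for example, \citet[Lemma~6.4]{brunel}.

\paragraph{Off-policy evaluation}
The pseudo-outcomes below are the truncated versions, due to \citet{ws}, of the doubly robust scores of \citet{dudik}. For a different, betting-based construction, \citet[Theorem~A.16]{ryu} control the distance from each confidence bound to the policy value in terms of population variances.

\paragraph{Anytime-valid inference}
Bounding the tail of a stopping time by a deviation probability at a single time is a standard device. \citet[Theorem~2]{br} use it, with Hoeffding's inequality, for a test with an iterated-logarithm boundary. We borrow that device and observe that second moments suffice here. Appendix~\ref{app:cs} is not new: it condenses the argument of \citet{howard} and \citet{ws}, which rests on an inequality of \citet{fan}.

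\section{Setup and background}

We work in the setting of \citet{molitor}, with lighter notation.

\subsection{Contextual bandits and policy values}

At time \(t\) we see a context \(X_t\), an action \(A_t\sim h_t(\cdot\mid X_t)\) and a reward \(R_t\in[0,1]\). Let \(\mathcal H_t\) be the history through time \(t\). The logging policy \(h_t\) is \(\mathcal H_{t-1}\)-measurable. The class \(\Pi\) consists of \(m\ge2\) target policies, each absolutely continuous with respect to every \(h_t\). The value \(\nu(\pi):=\EE_\pi[R_t\mid\mathcal H_{t-1}]\) is assumed to be a constant that does not depend on \(t\). Write \(\Pi^\star\) for the set of maximizers of \(\nu\).

\subsection{Pseudo-outcomes}

Fix \(k\ge0\) and a predictable reward model \(\widehat r_t\) with values in \([0,1]\). For a policy \(\pi\), put \(w_t(a):=\pi(a\mid X_t)/h_t(a\mid X_t)\) and \(g_t(a):=\widehat r_t(X_t,a)\wedge(k/w_t(a))\), where \(k/0:=\infty\). The lower pseudo-outcome is
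\[
\phi_t:=w_t(A_t)\bigl(R_t-g_t(A_t)\bigr)+\EE_{a\sim\pi(\cdot\mid X_t)}[g_t(a)].
\]
The two terms involving \(g_t\) cancel in conditional mean, and together they lie in \([-k,1]\). Hence \(\phi_t\ge-k\) and \(\EE[\phi_t\mid\mathcal H_{t-1}]=\nu(\pi)\). The upper pseudo-outcome uses \(1-R_t\) and \(1-\widehat r_t\) in place of \(R_t\) and \(\widehat r_t\).

In either case we call \(\xi_t:=\phi_t/(1+k)\) a \emph{stream}. There are \(2m\) streams, and each satisfies
\begin{equation}\label{eq:stream}
\xi_t\ge-\frac{k}{1+k},\qquad \EE[\xi_t\mid\mathcal H_{t-1}]=\mu,
\end{equation}
where \((1+k)\mu\) equals \(\nu(\pi)\) for the lower stream of \(\pi\) and \(1-\nu(\pi)\) for its upper stream.

\subsection{Confidence sequences}

For a given stream, choose \(\widehat\xi_0\in[0,1/(1+k)]\) and set
\[
\bar\xi_t:=\frac1t\sum_{i=1}^t\xi_i,\qquad
\widehat\xi_t:=\bar\xi_t\wedge\frac1{1+k},\qquad
V_t:=\sum_{i=1}^t(\xi_i-\widehat\xi_{i-1})^2 .
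\]
Fix \(\alpha\in(0,1)\) and give each stream the error level \(\delta:=\alpha/(2m)\). For \(v\ge1\) define the increasing functions
\begin{align*}
\ell(v)&:=2\log(1+\log v)+\log(1.65/\delta),\\
\rho(v)&:=\sqrt{2.13\,v\,\ell(v)+1.76\,\ell(v)^2}+1.33\,\ell(v)^2 .
\end{align*}

\begin{proposition}[{\citealp[Proposition~3]{ws}}]\label{prop:cs}
For each stream, with probability at least \(1-\delta\),
\[
\Lambda_t:=\max\left\{0,\ (1+k)\left(\bar\xi_t-\frac{\rho(V_t\vee1)}{t}\right)\right\}\le(1+k)\mu
\qquad\text{for all }t\ge1 .
\]
\end{proposition}

\noindent The lower bound \(L_t(\pi)\) is \(\Lambda_t\) for the lower stream of \(\pi\). The upper bound \(U_t(\pi)\) is \(1-\Lambda_t\) for its upper stream. These are the endpoints of the two-sided \((1-\alpha/m)\)-CS used by \citet{molitor}.

\section{Optimal policy identification}

\subsection{The candidate set}

The policies still in contention at time \(t\) are
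\[
S_t:=\Bigl\{\pi\in\Pi: U_t(\pi)\ge\max_{\pi'\in\Pi}L_t(\pi')\Bigr\}.
\]
The next statement is Theorem~1 of \citet{molitor}, except that we count only the one-sided bounds that its proof uses.

\begin{theorem}[Coverage of the optimal policies]\label{thm:set}
\(\PP(\Pi^\star\subseteq S_t\text{ for all }t\ge1)\ge1-(m+|\Pi^\star|)\delta\ge1-\alpha\).
\end{theorem}

\noindent The proof is in Appendix~\ref{app:set}. With a unique optimum the error is at most \((m+1)\delta\le3\alpha/4\). This leaves \(\alpha/4\) to spend on the event that the procedure is slow.

\subsection{Stopping time and sample complexity}\label{sec:main}

From now on \(\Pi^\star=\{\pi^\star\}\). Define
\[
\Delta:=\nu(\pi^\star)-\max_{\pi\ne\pi^\star}\nu(\pi),\qquad
\tau:=\inf\Bigl\{t\ge1: L_t(\pi')>\max_{\pi\ne\pi'}U_t(\pi)\text{ for some }\pi'\in\Pi\Bigr\}.
\]

\begin{assumption}[Linear variance growth in mean]\label{ass}
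Each stream has \(\sup_{t\ge1}\EE V_t/t<\infty\).
\end{assumption}

\noindent By Markov's inequality we can then fix \(B\ge1\) such that, for every \(t\),
\begin{equation}\label{eq:B}
\EE V_t\le Bt\ \text{ for each stream},\qquad
\PP(V_t>Bt\text{ for some stream})\le\alpha/8 .
\end{equation}
The assumption covers the following forms of the condition ``\(V_t=O(t)\) almost surely.''

\begin{enumerate}[label=(\roman*)]
\item \emph{Nonrandom constants.} If every stream has \(V_t\le Bt\) almost surely, then \eqref{eq:B} holds with the same \(B\). If the bound starts only at a nonrandom time \(t_0\), use \(Bt_0\), since \(V_t\) is nondecreasing.

\item \emph{Bounded weights, including strict overlap.} If all weights are at most \(W\), then \(\xi_t\), \(\widehat\xi_{t-1}\) and \(\mu\) lie in \([-k/(1+k),(W+1)/(1+k)]\). This interval has length at most \(1+W\), so (i) applies with \(B=(1+W)^2\).

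\item \emph{Path-dependent constants, with i.i.d.\ data and a fixed logging policy.} For a lower stream, \(\xi_t-\widehat\xi_{t-1}\) is within \(1\) of the i.i.d.\ variable \(w_t(A_t)R_t/(1+k)\). By the strong law, \(V_t=O(t)\) almost surely forces this variable to be square integrable, which gives Assumption~\ref{ass}. Upper streams are the same with \(1-R_t\).
\end{enumerate}

\begin{theorem}[Stopping time and sample complexity]\label{thm:main}
Let the optimal policy be unique, let Assumption~\ref{ass} hold, and take \(B\) as in \eqref{eq:B}. Then
\[
\PP\bigl(\tau<\infty\text{ and }S_\tau=\{\pi^\star\}\bigr)\ge1-\alpha .
\]
Furthermore, there is \(\Delta_0>0\), depending only on \((m,\alpha,k,B)\), such that if \(\Delta\le\Delta_0\), then with probability at least \(1-\alpha\),
\[
\tau\le\left\lceil 80(1+k)^2B\,\frac{\log m+\log\log(1/\Delta)}{\Delta^2}\right\rceil
\qquad\text{and}\qquad S_\tau=\{\pi^\star\}.
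\]
\end{theorem}

\noindent Appendix~\ref{app:main} contains the proof. At the displayed time, each confidence radius is at most \(\Delta/4\) by direct substitution, and each relevant estimate is within \(\Delta/4\) of its target by Chebyshev's inequality. The bounds for \(\pi^\star\) and for any rival have therefore separated.

Like the original, Theorem~\ref{thm:main} holds \(m\) fixed as \(\Delta\downarrow0\). With bounded weights, the same argument gives an explicit range of gaps and allows \(m\) to grow (Appendix~\ref{app:cor}).

\begin{corollary}[Bounded weights]\label{cor}
Suppose all weights are at most \(W\). Put \(B:=(1+W)^2\), \(K:=4(1+k)B/\Delta\) and \(H:=\log(3.3m/\alpha)+2\log(1+\log K)\). If \(H\le K\), then with probability at least \(1-\alpha\) we have \(\tau\le\lceil240(1+k)^2BH/\Delta^2\rceil\) and \(S_\tau=\{\pi^\star\}\).
\end{corollary}

\section{Limitations}

One might hope to allow path-dependent constants under arbitrary logging, or to make \(\Delta_0\) independent of \(m\). A single construction, given in Appendix~\ref{app:examples}, rules out both.

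\begin{proposition}\label{prop:examples}
Let \(k=0\), \(m\ge2\) and \(0<\Delta\le1/(2m)\). There are instances with gap \(\Delta\) and strictly positive logging probabilities of each of the following kinds.
\begin{enumerate}[label=(\alph*)]
\item For \(m=2\): every stream has \(V_t=O(t)\) on every sample path, yet \(\PP(\tau<\infty)\le\Delta+\alpha/2\).
\item For any \(m\): every stream has \(V_t\le5t\) for all \(t\), yet
\[
\PP\left(\tau\le\frac{(\log m)^2}{64\Delta^2}\right)\le\frac{\sqrt m}{m-1}+\frac\alpha2 .
\]
\end{enumerate}
\end{proposition}

For \(\alpha<1/2\), part (a) contradicts Theorem~2 of \citet{molitor} if its assumption is read with path-dependent constants. The step that fails is the width rate, equations (3) and (4) there. The bounds \(L_t\) and \(U_t\) are built around different sample means. For \(k=0\), before clipping, \(U_t-L_t\) is the sum of the two radii and the term \(1-t^{-1}\sum_{i\le t}w_i(A_i)\). The realized variance does not control this last term.

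Part (b) shows that, with a leading constant free of \(m\), the stated rate may fail until \(\log\log(1/\Delta)\) is of order \((\log m)^2\). A very small \(\Delta_0\) is therefore unavoidable under linear variance growth alone, whichever concentration inequality is used.

\section{Summary}

The stopping-time bound follows from validity of the CSs and a second-moment calculation at one time. Linear growth of the variance process in expectation is enough for this. Linear growth along each sample path is not.

\appendix

\section{Proof of Theorem~\ref{thm:set}}\label{app:set}

\begin{proof}
By Proposition~\ref{prop:cs}, outside an event of probability \((m+|\Pi^\star|)\delta\), all \(m\) lower bounds and the upper bounds of the optimal policies are correct at all times. Then \(L_t(\pi')\le\nu(\pi')\le\nu(\pi)\le U_t(\pi)\) for all \(\pi\in\Pi^\star\), \(\pi'\in\Pi\) and \(t\ge1\).
\end{proof}

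\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
If \(\tau<\infty\), then \(S_\tau\) has at most one element. By Theorem~\ref{thm:set}, \(\pi^\star\) belongs to every \(S_t\) with probability at least \(1-3\alpha/4\). It therefore suffices to find a suitable \(n\) with \(\PP(\tau>n)\le\alpha/4\). Put \(\eps:=\Delta/(4(1+k))\), and let \(n\) be any integer with
\begin{equation}\label{eq:n}
\rho(Bn)\le n\eps\qquad\text{and}\qquad n\eps^2\ge8mB/\alpha .
\end{equation}

\emph{Separation.} Consider the lower stream of \(\pi^\star\) and the upper streams of the other policies. If each of these \(m\) streams has \(V_n\le Bn\) and \(\bar\xi_n>\mu-\eps\), then each has \(\Lambda_n>(1+k)(\mu-2\eps)\). For every \(\pi\ne\pi^\star\) this gives
\[
L_n(\pi^\star)>\nu(\pi^\star)-\Delta/2\ge\nu(\pi)+\Delta/2>U_n(\pi),
\]
so \(\tau\le n\). By \eqref{eq:B} and a union bound over these streams,
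\begin{equation}\label{eq:tail}
\PP(\tau>n)\le\alpha/8+\sum\PP(\bar\xi_n\le\mu-\eps).
\end{equation}

\emph{Chebyshev's inequality.} Martingale differences are orthogonal, and the conditional mean \(\mu\) predicts \(\xi_i\) at least as well in mean square as \(\widehat\xi_{i-1}\) does. Hence
\[
n^2\,\EE(\bar\xi_n-\mu)^2=\sum_{i=1}^n\EE(\xi_i-\mu)^2\le\EE V_n\le Bn .
\]
The sum in \eqref{eq:tail} is thus at most \(mB/(n\eps^2)\le\alpha/8\), as required.

\emph{Choice of \(n\).} Since \(\rho(v)^2\sim2.13\,v\,\ell(v)\) as \(v\to\infty\), every large \(n\) satisfies \eqref{eq:n}. This proves the first claim. The time in the second claim is \(n=\lceil5BG/\eps^2\rceil\), where \(G:=\log m+\log\log(1/\Delta)\). Let \(\Delta\downarrow0\) with \((m,\alpha,k,B)\) fixed. Then \(\log(Bn)\sim2\log(1/\Delta)\), so \(\ell(Bn)\sim2G\), and
\[
n\eps^2\sim5BG\to\infty,\qquad
\frac{\rho(Bn)^2}{(n\eps)^2}\sim\frac{2.13\,B\cdot2G}{5BG}=0.852<1 .
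\]
So \eqref{eq:n} holds once \(\Delta\) is below a threshold depending only on \((m,\alpha,k,B)\).
\end{proof}

\begin{remark}
The original proof starts from the premise that \(U_t-L_t\le D\sqrt{(\log\log t+\log m)/t}\) for all policies and all \(t\ge t_0\). If one assumes this, even with random \(D\) and \(t_0\), the inversion lemma is still unnecessary. At \(n=\lceil5D^2G/\Delta^2\rceil\) the width bound is asymptotic to \(\Delta/\sqrt5<\Delta/2\). On the event that all intervals cover, \(\tau\le n\) follows for \(\Delta\) small in terms of \((D,t_0,m)\).
\end{remark}

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

\begin{proof}
With \(\eps\) as above, \(K=B/\eps\ge4\), \(H=\ell(K)\) and \(e^H\ge18m/\alpha>25\). Let \(n:=\lceil15BH/\eps^2\rceil\) be the stated time and put \(v:=Bn\). Then \(15K^2H\le v\le16K^2H\le K^5\), so \(\ell(v)\le H+\log25\le2H\). Using \(4\le K\) and \(H\le K\),
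\[
\rho(v)\le\sqrt{2.13\,v\,\ell(v)}+1.33\,\ell(v)+1.33\,\ell(v)^2
\le(8.3+0.7+5.4)KH\le v/K=n\eps .
\]
This is the only part of \eqref{eq:n} used to derive \eqref{eq:tail}. By item (ii) of Section~\ref{sec:main}, \(|\xi_i-\mu|\le\sqrt B\). The Azuma--Hoeffding inequality \citep{azuma} then bounds each summand in \eqref{eq:tail} by \(\exp(-n\eps^2/(2B))\le e^{-H}\le\alpha/(8m)\). So \(\PP(\tau>n)\le\alpha/4\), and we conclude as before.
\end{proof}

\section{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

\begin{proof}
Take one context, actions \(1,\dots,m\), and rewards \(R_t=\mathbf 1\{A_t=1\}\). Policy \(\pi_1\) always plays \(1\). For \(j\ge2\), policy \(\pi_j\) plays \(j\) with probability \(\Delta\) and otherwise plays \(1\). Thus \(\pi_1\) is optimal and the gap is \(\Delta\).

Fix numbers \(p_t\in(0,1]\). At time \(t\), the logging policy gives action \(j\ge2\) probability \(\Delta p_t\) if it has not yet been played, and \(\Delta\) otherwise. Action \(1\) gets the remaining mass, which is at least \(1/2\). Let \(T_j\) be the first time \(j\) is played, and let \(T:=\max_{j\ge2}T_j\).

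All realized weights are at most \(2\), except that \(\pi_j\) has weight \(1/p_{T_j}\) at time \(T_j\), for \(j\ge2\). Since \(\widehat\xi_t\in[0,1]\), the streams of \(\pi_1\) have \(V_t\le4t\), and those of \(\pi_j\) have
\begin{equation}\label{eq:exV}
V_t\le4t+p_{T_j}^{-2}\,\mathbf 1\{T_j\le t\}.
\end{equation}
Before time \(T_j\), the upper streams of \(\pi_1\) and \(\pi_j\) vanish, so \(U_t(\pi_1)=U_t(\pi_j)=1\). Stopping before \(T\) therefore requires some lower bound to exceed \(1\). By Proposition~\ref{prop:cs},
\begin{equation}\label{eq:exT}
\PP(\tau<T)\le m\delta=\alpha/2 .
\end{equation}

(a) Take \(m=2\) and \(p_t=2^{-t}\). By \eqref{eq:exV}, \(V_t=O(t)\) on every path. Also \(\PP(T<\infty)\le\sum_t\Delta p_t=\Delta\). Now apply \eqref{eq:exT}.

(b) Take \(p_t=t^{-1/2}\), so that \eqref{eq:exV} gives \(V_t\le5t\). Let \(n:=\lfloor(\log m)^2/(64\Delta^2)\rfloor\). A given action \(j\ge2\) is unplayed through time \(n\) with probability
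\[
q:=\prod_{t\le n}(1-\Delta p_t)\ge e^{-4\Delta\sqrt n}\ge m^{-1/2},
\]
where we used \(1-x\ge e^{-2x}\) on \([0,1/2]\). Two such actions are both unplayed with probability \(\prod_{t\le n}(1-2\Delta p_t)\le q^2\). The number of unplayed actions \(j\ge2\) therefore has variance at most its mean \((m-1)q\). Chebyshev's inequality gives \(\PP(T\le n)\le\sqrt m/(m-1)\), and \eqref{eq:exT} completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:cs}}\label{app:cs}

We follow \citet{fan}, \citet{howard} and \citet{ws}. Recall the inequality of \citet{ville}: a nonnegative supermartingale started at \(1\) ever reaches \(e^l\) with probability at most \(e^{-l}\).

\begin{proof}
Let \(u>0\) and \(\lambda:=u/(1+u)\). For \(y\ge-1\),
\[
\lambda y-\log(1+\lambda y)=\int_0^\lambda\frac{s\,y^2}{1+sy}\,ds\le\frac{\lambda^2y^2}{2(1-\lambda)}=\frac{\lambda uy^2}{2}.
\]
By \eqref{eq:stream} this applies to \(y=\xi_t-\widehat\xi_{t-1}\), whose conditional mean is \(d:=\mu-\widehat\xi_{t-1}\). Hence
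\[
\EE\bigl[e^{\lambda(\xi_t-\mu)-\lambda uy^2/2}\mid\mathcal H_{t-1}\bigr]\le e^{-\lambda d}(1+\lambda d)\le1 .
\]
With \(M_t:=t(\bar\xi_t-\mu)\), the process \(\exp\{\lambda(M_t-uV_t/2)\}\) is thus a supermartingale. By Ville's inequality, with probability at least \(1-e^{-l}\),
\[
M_t\le l+l/u+uV_t/2\qquad\text{for all }t .
\]
Apply this for each integer \(j\ge0\), with \(l_j:=\ell(e^j)\) and \(u_j:=(2l_j/e^{j+1/2})^{1/2}\). The total failure probability is at most \((\delta/1.65)\sum_{j\ge0}(j+1)^{-2}<\delta\).

Suppose none of these bounds fails. Given \(t\), put \(v:=V_t\vee1\) and \(j:=\lfloor\log v\rfloor\). Then \(l_j\le\ell(v)\), and \(v=e^{j+1/2+2s}\) with \(|s|\le1/4\). Since \(2\cosh^2(1/4)<2.13\) and \(\ell(v)\ge1\),
\[
M_t\le l_j+\sqrt{2l_jv}\,\cosh s\le\ell(v)+\sqrt{2.13\,v\,\ell(v)}\le\rho(v).
\]
As \(\mu\ge0\), this gives \(\Lambda_t\le(1+k)\mu\).
\end{proof}

\end{document}
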